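\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{model}{Model}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\err}{err}

\title{The Sample Complexity of Affine-Invariant\\ Multi-reference Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-reference alignment (MRA) asks for a signal to be estimated from noisy copies, each moved by a hidden random transformation. We study signals on $\R^d$ whose copies undergo random affine maps, combining translation, dilation, rotation and shear, with a completely unknown distribution. We introduce an affine bispectrum, which is a moment of order $d+2$. Ratios of its Taylor coefficients are unaffected by the distribution, and we prove that they determine a generic signal uniquely up to an affine map. Moments of order at most $d+2$ determine the distribution as well. At every sufficiently large finite resolution we obtain an estimator with squared error $O(\sigma^{2d+4}/M)$ from $M$ copies at noise level $\sigma$, and a matching lower bound around every distribution with a density. The sample complexity is therefore $\sigma^6$ for signals on the line, $\sigma^8$ for images and $\sigma^{10}$ for volumes.
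\end{abstract}

\section{Introduction to Affine MRA}

The data in multi-reference alignment (MRA) are many copies of one hidden signal, each transformed at random and buried in noise. The problem isolates a basic difficulty of cryo-electron microscopy: when the noise level $\sigma$ is high, the copies cannot be aligned. One works instead with moments of the data, and a moment of order $k$ costs about $\sigma^{2k}$ samples \cite{BNR,BBK,weak}.

For rigid transformations much is known. Uniform cyclic shifts require the bispectrum, and hence $\sigma^6$ samples \cite{Perry}. A generic non-uniform distribution lowers the cost to $\sigma^4$ even when it is unknown, both for shifts \cite{Abbe} and for rotations of volumes \cite{SO3}. Second moments also suffice for bounded translations of a compactly supported function \cite{Func}. For rigid motions, \cite{SE} bounds the sample complexity by $\sigma^4$ times that of the rotation problem.

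Molecules, however, are not rigid. As a first step toward random diffeomorphisms, Hirn and Little \cite{HL1,HL2} allowed changes of scale and estimated the power spectrum. Yin, Little and Hirn \cite{YLH} then treated the bispectrum in the following setting.

\begin{model}[Dilation MRA]\label{m1}
The hidden signal $f\in L^2(\R)$ is compactly supported, and the data are
\[
y_j(x)=f\big((1-\tau_j)^{-1}(x-t_j)\big)+\varepsilon_j(x),\qquad 1\le j\le M,
\]
with random translations $t_j$, white noises $\varepsilon_j$, and $\tau_j$ uniform on a known interval.
\end{model}

They show that dilations blur the bispectrum along rays, and they remove the blur using the form of the uniform distribution. Recovery of the signal itself is tested numerically. They close by asking whether a general dilation distribution can be learned, and what happens in higher dimensions when rotations are present. We treat these questions together by allowing every linear deformation.

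Let $G$ be the group of maps $gx=Ax+t$ of $\R^d$ with $\det g:=\det A>0$. It acts on functions by $(g\cdot f)(x)=f(g^{-1}x)$. Fix a compact set $\mathcal K\subset G$, the unit ball $D$, and a bounded open window $\Omega$ containing $gD$ for all $g\in\mathcal K$. Let $\mathcal P_n$ denote the polynomials on $\R^d$ of degree at most $n$.

\begin{model}[Affine MRA]\label{m2}
The hidden signal $f\in L^2(D)$ is real valued, and
\[
y_j=g_j\cdot f+\varepsilon_j,\qquad 1\le j\le M,
\]
where
\begin{enumerate}[(i)]
\item the $g_j$ are independent, with an arbitrary unknown distribution $\rho$ on $\mathcal K$;
\item the $\varepsilon_j$ are Gaussian white noises on $\Omega$ of known variance $\sigma^2$, independent of each other and of the $g_j$;
\item one records $\langle y_j,\varphi\rangle$ for all $\varphi$ in a finite-dimensional space $\mathcal E\supseteq\mathcal P_n$ of real-analytic functions on $\R^d$.
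\end{enumerate}
The goal is to estimate the projection of $f$ onto $\mathcal P_n$, up to the action of $G$.
\end{model}

The spaces $\mathcal P_n$ are stable under $G$, so $n$ plays the role that a band limit plays for compact groups. The space $\mathcal E$ may also contain any finite number of Fourier modes.

We prove that for $n\ge n_0(d)$ and generic $f$, Model \ref{m2} has sample complexity
\[
M\asymp\sigma^{2d+4}.
\]
The upper bound (Theorem \ref{t:upper}) gives unique recovery and is uniform over all $\rho$. It covers Model \ref{m1}, and rotations combined with dilations of any distribution. The lower bound (Theorem \ref{t:lower}) holds around every $\rho$ with a density, however concentrated. Thus non-uniformity does not lower the exponent as it does for rigid transformations, and for $d\ge2$ third moments are insufficient. With unlimited resolution, moments of order at most $d+2$ determine all of $f$ and all of $\rho$ (Theorem \ref{t:law}).

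The number $d+2$ arises because an affine map can place $d+1$ points anywhere, while ratios of the volumes spanned by $d+2$ points are preserved. Integrating products of volumes is the classical construction of affine moment invariants \cite{FS,SF}, and four-point invariants of images appear in \cite{MSA}. Related uniqueness results concern finite configurations determined by their volumes \cite{BK}, and the type of a distribution determined by a maximal invariant \cite{ZK}. Our main task is to show that invariants of the fixed degree $d+2$ remain complete at arbitrarily high resolution, even though the deformations multiply them by unknown constants (Theorem \ref{t:complete}). This question does not involve the noise, so we address it first in a noiseless model.

\begin{model}[Exact moments]\label{m3}
With $f$ and $\rho$ as in Model \ref{m2}, one is given the functions
\[
\int (g\cdot f)^{\otimes k}\,d\rho(g),\qquad 1\le k\le d+2 .
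\]
\end{model}

Section \ref{s:not} defines the affine bispectrum. Sections \ref{s:sig} and \ref{s:law} recover the signal and the distribution in Model \ref{m3}. Sections \ref{s:up} and \ref{s:low} prove the two bounds for Model \ref{m2}, and Section \ref{s:con} states what is left open. The two longest proofs are in the appendix.

\section{Notation and preliminaries}\label{s:not}

Over a field $\K$ of characteristic zero, let $V_n(\K)$ be the dual of $\mathcal P_n$, and let $V_\infty(\K)$ be the dual of the space of all polynomials. Compactly supported functions and measures define such functionals by integration. We give $V_n:=V_n(\R)$ the Euclidean norm dual to that of $\mathcal P_n\subset L^2(\Omega)$.

Let $U_k$ be the space of forms of degree $k$ in $\ell=(\ell_1,\dots,\ell_d)$, and put $N_k=\dim U_k$. A functional $f$ is the same as the sequence of its components
\[
f_k(\ell):=\langle f,(\ell\cdot x)^k\rangle\in U_k .
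\]
We call $k$ the \emph{level}, and write $f_{\le n}$ and $f_{<n}$ for truncations. The forms $u^k:=(\ell\cdot u)^k$, $u\in\K^d$, span $U_k$. The functional whose only component is $u^k$ evaluates the degree $k$ part of a polynomial at $u$.

For any affine map $g$, possibly singular, put $\langle g_*f,p\rangle=\langle f,p\circ g\rangle$. Then $g\cdot f=(\det g)\,g_*f$ for $g\in G$, and this formula defines the action on $V_n$. The error of an estimate $\widetilde f\in V_n$ is
\[
\err(\widetilde f,f):=1\wedge\inf_{g\in G}\|g\cdot\widetilde f-f_{\le n}\| .
\]
A property holds for \emph{generic} $f$ if it holds off the zero set of a nonzero polynomial function of finitely many continuous linear functionals of $f$. It holds for \emph{very general} $f$ if countably many such sets are excluded. In both cases the exceptions are meagre, and null for every nondegenerate Gaussian measure. Since $L^2(D)\to V_n$ is onto, genericity in $V_n$ passes to $L^2(D)$.

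For points $x_0,\dots,x_{d+1}$ define the signed volumes
\[
\Delta_i:=(-1)^i\det\left[\begin{pmatrix}1\\x_j\end{pmatrix}\right]_{j\ne i},\qquad 0\le i\le d+1 .
\]
They satisfy $\sum_i\Delta_i=0$ and $\sum_i\Delta_ix_i=0$. Each $\Delta_i$ is independent of $x_i$ and affine in every other point. Permuting the points permutes the $\Delta_i$ and multiplies them by the sign of the permutation. The \emph{affine bispectrum} is
\[
\mathcal Bf(s):=\int e^{-is\cdot\Delta}f(x_0)\cdots f(x_{d+1})\,dx,\qquad s\in\R^{d+2}.
\]
For $d=1$ it is the usual bispectrum $\hat f(s_1-s_2)\hat f(s_2-s_0)\hat f(s_0-s_1)$. In every dimension,
\[
\mathcal B(g\cdot f)(s)=(\det g)^{d+2}\,\mathcal Bf\big((\det g)s\big),
\]
so the whole group acts through the radial dilation exploited in \cite{YLH}.

We work with the Taylor coefficients of $\mathcal Bf$. For a form $P$ in $d+2$ variables put
\[
I_P(f):=\langle f^{\otimes(d+2)},P(\Delta)\rangle ,
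\]
and write $I_a$ when $P(\Delta)=\Delta^a$. The degree $m$ of $P$ is its \emph{weight}, and
\begin{equation}\label{e:equiv}
I_P(\alpha\,g_*f)=\alpha^{d+2}(\det g)^mI_P(f).
\end{equation}
The \emph{level} of $\Delta^a$ is $|a|-\min_ia_i$, and the level of $P$ is the largest level of its monomials. If $P$ has level at most $n$, then $I_P(f)$ depends only on $f_{\le n}$. Only finitely many monomials have level at most $n$.

\section{Signal Recovery for Model 3}\label{s:sig}

Put $\mu_s=\int(\det g)^s\,d\rho>0$. By \eqref{e:equiv}, the moment of order $d+2$ gives
\begin{equation}\label{e:bias}
\int I_a(g\cdot f)\,d\rho(g)=\mu_{|a|+d+2}\,I_a(f).
\end{equation}
The bias is one unknown number for each weight. Accordingly, write $h\sim_nf$ if there are nonzero scalars $c_m$ such that $I_a(h)=c_{|a|}I_a(f)$ whenever $\Delta^a$ has level at most $n$.

The first lemma is an analogue of frequency marching. It says that a high level can be found from the lower ones by solving a linear system.

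\begin{lemma}\label{l:march}
Fix an even $T\ge2$. For all large $n$ there are forms $P_1,\dots,P_{N_n}$ of level at most $n$, with rational coefficients, such that:
\begin{enumerate}[(i)]
\item $\big(I_{P_r}(f)\big)_r=\Lambda(f_{\le n-T})\,f_n+\beta(f_{<n})$, where the square matrix $\Lambda$ and the vector $\beta$ are polynomial, and $\det\Lambda\not\equiv0$;
\item for each $m\in\{n,\deg P_1,\dots,\deg P_{N_n}\}$, some $\Delta^a$ of weight $m$ and level at most $n-T$ has $I_a\not\equiv0$.
\end{enumerate}
\end{lemma}
\begin{proof}
This is proved in Appendix \ref{a:march}.
\end{proof}

Marching needs a starting point, and the equations at low levels are nonlinear. We do not solve them. Instead we show that a spurious solution at low levels cannot be continued through all the higher ones.

\begin{lemma}\label{l:rigid}
Let $\K$ be algebraically closed, and let $f\in V_\infty(\K)$ have coordinates that are algebraically independent over $\Q$. If $h\in V_\infty(\K)$ satisfies $h\sim_nf$ for every $n$, then $h=\alpha\,g_*f$ for some $\alpha\ne0$ and some invertible affine map $g$ over $\K$.
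\end{lemma}
\begin{proof}
This is proved in Appendix \ref{a:rigid}.
\end{proof}

A compactness argument now brings us to finite resolution.

\begin{lemma}\label{l:finite}
There is $n_0=n_0(d)\ge3$ with the following property for all $n\ge n_0$ and generic $f\in V_n$. Every $h\in V_n$ with $h\sim_nf$ equals $\alpha\,g_*f$ for a real $\alpha\neq0$ and a real invertible affine map $g$. The pair $(\alpha,g)$ is determined by $f_{\le3}$ and $h_{\le3}$.
\end{lemma}
\begin{proof}
Take $f\in V_\infty(\C)$ with algebraically independent coordinates. Choose $n_*\ge3$ so that Lemma \ref{l:march}, with $T=2$, holds at all levels above $n_*$. We claim that for some $n_0\ge n_*$, the relation $h\sim_{n_0}f$ forces $h_{\le n_*}=\alpha\,g_*f_{\le n_*}$ for some complex $\alpha\ne0$ and invertible $g$. Otherwise there is a counterexample $h^{(n)}\sim_nf$ for every $n\ge n_*$. Their ultraproduct is a functional $h$ over a nonprincipal ultrapower $\K$ of $\C$. By \L o\'s's theorem \cite{Marker}, $\K$ is algebraically closed, $h\sim_nf$ for every $n$, and $h_{\le n_*}$ is not of the stated form. This contradicts Lemma \ref{l:rigid}.

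Now let $h\sim_nf$ with $n\ge n_0$. By \eqref{e:equiv} we may assume $h_{\le n_*}=f_{\le n_*}$. Suppose $h_{<k}=f_{<k}$ with $n_*<k\le n$, and apply Lemma \ref{l:march} at level $k$. Part (ii) gives $c_m=1$ at the weights of the $P_r$, and part (i) then gives $h_k=f_k$. Hence $h_{\le n}=f_{\le n}$.

By quantifier elimination \cite{Marker}, the set of points of $V_n(\C)$ at which the complex version of the first assertion holds is constructible over $\Q$. It contains $f_{\le n}$, so it contains a nonempty Zariski open set defined over $\Q$.

For uniqueness, suppose $\alpha\,g_*f=f$ for generic $f\in V_3(\C)$. Level zero gives $\alpha=1$. Put the origin at the centroid. Then $g$ is linear and preserves the covariance $\Sigma$ and the third central tensor $C$. Contracting repeated indices with $\Sigma^{-1}$, form the vector $v_i=C_{ikk}$ and the operator $S_{ij}=C_{ikl}C_{jkl}$. Then $g$ fixes $v,Sv,\dots,S^{d-1}v$. These vectors are generically a basis, as the example $\Sigma=I$, $C=\sum_i i\,e_i^{\otimes3}$ shows. So $g$ is the identity.

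Finally, when $f$ and $h$ are real, uniqueness shows that $(\alpha,g)$ equals its complex conjugate.
\end{proof}

It remains to fix the amplitude and the orientation. By Lemma \ref{l:march}(ii), some $I_a\not\equiv0$ has odd weight $m_*$. Increase $n_0$ so that $n_0>m_*$, and put
\[
W(f):=\langle f^{\otimes(d+1)},\Delta_0^{m_*+1}\rangle .
\]
This polynomial is positive at positive functions. Its mean under $\rho$ is $\mu_{m_*+d+2}W(f)$, so it has the same bias as the $I_a$ of weight $m_*$.

Fix $n\ge n_0$. For each weight $m$ that has a nonzero $I_a$ of level at most $n$, choose one and call it $I_{a(m)}$. Let $V_n^\circ$ be the set on which none of the $I_{a(m)}$ vanishes. On this set define
\begin{equation}\label{e:Phi}
\Phi(f):=\left(\Big(\frac{I_a(f)}{I_{a(|a|)}(f)}\Big)_a,\ \frac{W(f)}{I_{a(m_*)}(f)},\ \operatorname{sign}f_0\right),
\end{equation}
where $a$ runs over the monomials of level at most $n$ with $I_a\not\equiv0$. The map $\Phi$ is $G$-invariant. By \eqref{e:bias}, its value does not change when every polynomial in \eqref{e:Phi} is replaced by its mean under $\rho$.

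\begin{theorem}\label{t:complete}
Let $n\ge n_0$ and let $f\in V_n$ be generic. For $h\in V_n^\circ$,
\[
\Phi(h)=\Phi(f)\iff h\in G\cdot f .
\]
In particular, for every $\rho$, the moments of order at most $d+2$ at resolution $n$ determine the orbit of $f$.
\end{theorem}
\begin{proof}
If $\Phi(h)=\Phi(f)$, then $h\sim_nf$, so $h=\alpha\,g_*f$ by Lemma \ref{l:finite}. Passing from $f$ to $h$ multiplies the nonzero number $W/I_{a(m_*)}$ by $(\det g)/\alpha$. Hence $\alpha=\det g$. The last coordinate of $\Phi$ gives $\alpha>0$. Thus $g\in G$ and $h=g\cdot f$. The converse is invariance.
\end{proof}

\section{Distribution Recovery for Model 3}\label{s:law}

The data do not change if $f$ is replaced by $g_0\cdot f$ and each $g_j$ by $g_jg_0^{-1}$. This is the only ambiguity.

\begin{theorem}\label{t:law}
Let $f\in L^2(D)$ be very general. Let $h\in L^2(\R^d)$ be any real function of compact support, and let $\rho,\rho'$ be any compactly supported distributions on $G$. If $(f,\rho)$ and $(h,\rho')$ have the same moments of order at most $d+2$, then $h=g_0\cdot f$ for some $g_0\in G$, and $\rho$ is the image of $\rho'$ under $g\mapsto gg_0$.
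\end{theorem}
\begin{proof}
Theorem \ref{t:complete} gives $h_{\le n}\in G\cdot f_{\le n}$ for every $n\ge n_0$. By Lemma \ref{l:finite} the group element does not depend on $n$. Polynomials separate compactly supported functions, so $h=g_0\cdot f$. After absorbing $g_0$ into $\rho'$, we may assume $h=f$.

Choose a simplex $v_1,\dots,v_{d+1}$ with $\Delta_0=1$, and an interior point $z$ whose barycentric coordinates $b=(b_1,\dots,b_{d+1})$ are distinct. Put $f^*=\delta_z+\sum_i\delta_{v_i}$. Choose a form $R$ of even degree $r$ that equals $1$ at $b$ and vanishes at the other permutations of $b$ and at the unit vectors. For a polynomial $q$ of degree at most $N$ in $(x_1,\dots,x_{d+1})$, define
\[
(\mathcal T_{m,f}q)(g):=\big\langle f^{\otimes(d+2)},\ \Delta_0^m\,R(\Delta_1,\dots,\Delta_{d+1})\,q(gx_1,\dots,gx_{d+1})\big\rangle .
\]
This is a polynomial of degree at most $N$ in $(A,t)$, so $\mathcal T_{m,f}$ is a square matrix whose entries are polynomials in $f$.

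Among $(d+1)$-tuples of atoms of $f^*$, the orderings of the $v_i$ have $|\Delta_0|=1$ and all others have $|\Delta_0|<1$. By the choice of $R$,
\[
(\mathcal T_{m,f^*}q)(g)\longrightarrow q(gv_1,\dots,gv_{d+1})
\]
as $m\to\infty$ through even values. The limit is an invertible linear map of $q$. Hence for very general $f$, the matrix $\mathcal T_{m,f}$ is invertible for all $N$ and all even $m\ge m(N)$.

Pairing $(g\cdot f)^{\otimes(d+2)}$ with $\Delta_0^mRq$ gives $(\det g)^{m+r+d+2}(\mathcal T_{m,f}q)(g)$. Therefore, for every polynomial $p$ and all large even $m$,
\[
\int(\det g)^{m+r+d+2}\,p(g)\,d(\rho-\rho')=0 .
\]
On the supports, $\det g$ stays in a compact subinterval of $(0,\infty)$. By the Weierstrass theorem, combinations of these powers approximate $1$ uniformly there. So $\int p\,d\rho=\int p\,d\rho'$ for all $p$, and $\rho=\rho'$.
\end{proof}

\begin{remark}
If $\rho$ and $\rho'$ are supported in a closed subgroup, such as the similarities, then $g_0$ lies in that subgroup. The signal is then determined up to that subgroup.
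\end{remark}

\section{Signal Recovery for Model 2}\label{s:up}

Restricted to $\mathcal P_n$, the $j$th observation is $Y_j=g_j\cdot f_{\le n}+\sigma Z_j$, where $Z_j$ is standard Gaussian in $V_n$. For a polynomial $F$ on $V_n$, we remove the bias of the additive noise by the usual Hermite correction
\[
\widetilde F:=\frac1M\sum_{j=1}^M\big(e^{-\sigma^2\nabla^2/2}F\big)(Y_j).
\]
The exponential is a finite sum. Averaging over the noise applies $e^{\sigma^2\nabla^2/2}$, and each summand is a polynomial of degree at most $\deg F$ in $(Y_j,\sigma)$. Hence, for $\sigma\ge1$,
\begin{equation}\label{e:herm}
\Ex\widetilde F=\int F(g\cdot f)\,d\rho,\qquad \operatorname{Var}\widetilde F\le \frac{C\sigma^{2\deg F}}{M},
\end{equation}
uniformly over $\rho$ on $\mathcal K$ and over bounded sets of signals.

Let $\widetilde\Phi$ be \eqref{e:Phi} with $I_a$, $W$ and $f_0$ replaced by these estimates. The set $X=\Phi(V_n^\circ)$ is semialgebraic, so $\Phi$ has a semialgebraic right inverse $\varsigma:X\to V_n^\circ$ \cite{BCR}. Let $\Pi$ be a semialgebraic choice of nearest point in $\overline X$, and define
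\begin{equation}\label{e:est}
\widetilde f:=\varsigma\big(\Pi(\widetilde\Phi)\big),
\end{equation}
with $\widetilde f=0$ when this is undefined. The estimator uses no information about $\rho$ and no initial guess for $f$.

\begin{theorem}\label{t:upper}
Assume Model \ref{m2} with $n\ge n_0$, and let $f$ be generic. There are $r>0$ and $C<\infty$, depending only on $f,n,\mathcal K,\Omega$, such that for all $\sigma\ge1$ and $M\ge1$ the estimator \eqref{e:est} satisfies
\[
\sup_{\|h-f\|_2\le r}\ \sup_\rho\ \Ex_{h,\rho}\big[\err(\widetilde f,h)^2\big]\le C\,\frac{\sigma^{2d+4}}M .
\]
\end{theorem}
\begin{proof}
By semialgebraic stratification \cite{BCR}, there is a closed semialgebraic set $X'\subset\overline X$ of smaller dimension such that $\overline X\setminus X'$ is a manifold contained in $X$ on which $\varsigma$ is $C^1$. Apart from its locally constant last coordinate, $\Phi$ is rational, so it has rank $\dim X$ on a dense open set. Hence the semialgebraic set $\Phi^{-1}(X')$ has empty interior, and generic $f$ avoids it.

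By Theorem \ref{t:complete}, $\varsigma(\Phi(h))=\gamma(h)\cdot h$ for generic $h\in V_n$, with a unique $\gamma(h)\in G$. The map $\gamma$ is semialgebraic, so it is continuous near a generic point. For $h$ near $f$ and $\widetilde\Phi$ near $\Phi(h)$, we conclude that
\[
\err(\widetilde f,h)\le\big\|\gamma(h)^{-1}\cdot\big(\widetilde f-\varsigma(\Phi(h))\big)\big\|\le C\,|\widetilde\Phi-\Phi(h)| .
\]

Let $\zeta$ be the vector of deviations of the estimates of $I_a$, $W$ and $f_0$ from their means. The finitely many $\mu_s$ involved are bounded above and below, uniformly in $\rho$. So there is $\zeta_0>0$ such that $|\zeta|\le\zeta_0$ implies $|\widetilde\Phi-\Phi(h)|\le C|\zeta|$ and $\err\le C|\zeta|$. If $|\zeta|>\zeta_0$, then $\err\le1\le|\zeta|/\zeta_0$. All degrees are at most $d+2$, so \eqref{e:herm} gives $\Ex|\zeta|^2\le C\sigma^{2d+4}/M$.
\end{proof}

\section{Lower Bound for Model 2}\label{s:low}

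Let $\Theta(f)\in\mathcal E^*$ be integration against $f$, and give $\mathcal E^*$ the norm dual to that of $L^2(\Omega)$. The recorded data are $\Theta(g_j\cdot f)+\sigma Z_j$, with $Z_j$ now standard Gaussian in $\mathcal E^*$. Write $\mathbb P_{f,\rho}$ for the distribution of one of them.

We first show that a generic orbit satisfies no equation of degree at most $d+1$. The proof adapts the classical fact that the $k$th secant variety of a nondegenerate variety lies on no hypersurface of degree $k$; see \cite{LM}.

\begin{lemma}\label{l:noeq}
For generic $f\in L^2(D)$, no nonzero polynomial of degree at most $d+1$ on $\mathcal E^*$ vanishes on $\Theta(G\cdot f)$.
\end{lemma}
\begin{proof}
Let $\mathcal M_k$ be the set of singular affine maps when $k\le d$, and the set of all affine maps when $k=d+1$. We claim that for generic $f$, no nonzero form $F_k$ of degree $k$ vanishes at $\Theta(g_*f)$ for all $g\in\mathcal M_k$. The case $k=0$ is trivial. In general the claim follows from the nonvanishing of one minor, formed from finitely many $g$. Such a minor is a polynomial in finitely many integrals $\langle f,\varphi\circ g\rangle$. By approximation, it suffices to prove the claim for one measure $f$ on $D$.

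Take $f=\sum_{i=1}^k\delta_{v_i}$ with affinely independent $v_i$. As $g$ runs over $\mathcal M_k$, the points $z_i=gv_i$ are arbitrary. Let $1,\varphi_1,\dots,\varphi_N$ be a basis of $\mathcal E$, and put $\varphi=(\varphi_1,\dots,\varphi_N)$. Then $\Theta(g_*f)=(k,\sum_i\varphi(z_i))$, and $F_k(k,\cdot)$ is a nonzero polynomial of some degree $e\le k$. Suppose it vanishes at every $\sum_i\varphi(z_i)$. Taking a difference in each of $z_1,\dots,z_e$ shows that the polarization of its leading part vanishes on all vectors $\varphi(z)-\varphi(z')$. These vectors span $\R^N$, which is a contradiction. This proves the claim.

Now suppose $F=\sum_{k\le d+1}F_k$ vanishes on $\Theta(G\cdot f)$. The map $g\mapsto\Theta(g_*f)$ is analytic, so
\[
\sum_{k=0}^{d+1}(\det g)^kF_k\big(\Theta(g_*f)\big)=0
\]
for every affine map $g$. If $k$ is the least index with $F_k\ne0$, division by $(\det g)^k$ shows that $F_k(\Theta(g_*f))=0$ on $\mathcal M_k$. This contradicts the claim.
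\end{proof}

It follows that every small change of the signal can be hidden, up to order $d+1$, by a small change of the distribution.

\begin{lemma}\label{l:match}
Let $f$ be as in Lemma \ref{l:noeq}, and let $\rho$ have a nonzero absolutely continuous part with respect to Lebesgue measure in $(A,t)$. For every $h$ near $f$ in $L^2(D)$ there is a distribution $\rho_h$ such that $(f,\rho)$ and $(h,\rho_h)$ have the same moments of order at most $d+1$ on $\mathcal E$, and, for all $\sigma\ge1$,
\[
\Big\|\frac{d\rho_h}{d\rho}-1\Big\|_\infty\le C\|h-f\|_2,\qquad
\chi^2\big(\mathbb P_{h,\rho_h}\,\big\|\,\mathbb P_{f,\rho}\big)\le C\,\frac{\|h-f\|_2^2}{\sigma^{2d+4}} .
\]
\end{lemma}
\begin{proof}
Let $\Xi_h(g)$ be the vector of all monomials of degree at most $d+1$ in $\Theta(g\cdot h)$, including the constant $1$. Put $\Gamma_h=\int\Xi_h\Xi_h^{\top}d\rho$. The zero set of a nonzero analytic function is Lebesgue null, so Lemma \ref{l:noeq} shows that $\Gamma_f$ is positive definite. For $h$ near $f$ define
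\[
\frac{d\rho_h}{d\rho}(g):=\Xi_h(g)^{\top}\,\Gamma_h^{-1}\int\Xi_f\,d\rho .
\]
At $h=f$ this equals $1$, because $\int\Xi_f\,d\rho$ is the column of $\Gamma_f$ belonging to the constant monomial. It is therefore $1+O(\|h-f\|_2)$ uniformly on $\mathcal K$, and in particular positive. By construction $\int\Xi_h\,d\rho_h=\int\Xi_f\,d\rho$. Thus $\rho_h$ has mass one and the moments match.

For the divergence we use the standard moment expansion \cite{BNR}. Let $\nu$ and $\nu'$ be the distributions of the noiseless data under $(f,\rho)$ and $(h,\rho_h)$, with their common mean subtracted. Both lie in a ball of fixed radius $R$. Their moment tensors $\nu_k,\nu_k'$ agree for $k\le d+1$, and satisfy $\|\nu_k-\nu_k'\|\le C^k\|h-f\|_2$ for all $k$. Let $L$ and $L'$ be the densities of the centered noisy data with respect to $\mathcal N(0,\sigma^2I)$, and let $\Ex_0$ denote expectation under that Gaussian. Jensen's inequality gives $L\ge e^{-R^2/2}$. Hence
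\[
e^{-R^2/2}\chi^2\le\Ex_0(L-L')^2=\iint e^{\langle\theta,\theta'\rangle/\sigma^2}\,d(\nu-\nu')^{\otimes2}
=\sum_{k\ge d+2}\frac{\|\nu_k-\nu_k'\|^2}{k!\,\sigma^{2k}},
\]
which gives the stated bound.
\end{proof}

\begin{theorem}\label{t:lower}
Assume Model \ref{m2} with $n\ge n_0$. Let $f$ be generic, and let $\rho$ have a nonzero absolutely continuous part. For every $r>0$ there is $c>0$ such that, for all $\sigma\ge1$, all $M\ge1$ and every estimator $\widetilde f$,
\[
\sup_{h,\rho'}\ \Ex_{h,\rho'}\big[\err(\widetilde f,h)^2\big]\ge c\,\Big(1\wedge\frac{\sigma^{2d+4}}M\Big).
\]
The supremum is over $\|h-f\|_2\le r$ and $\|d\rho'/d\rho-1\|_\infty\le r$.
\end{theorem}
\begin{proof}
Let $\Psi$ be a nonconstant rational coordinate of $\Phi$. For generic $f$ there is a direction $\dot f\in L^2(D)$ in which $\Psi$ has nonzero derivative. Put $h=f+s\dot f$, where $s=c_1(1\wedge\sigma^{d+2}M^{-1/2})$ and $c_1$ is small.

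The function $\Psi$ is $G$-invariant and Lipschitz near $f_{\le n}$. So whenever both errors are small,
\[
c_2s\le|\Psi(h)-\Psi(f)|\le C\big(\err(\widetilde f,f)+\err(\widetilde f,h)\big).
\]
Hence the sum of the two errors is always at least $c_3s$. By Lemma \ref{l:match}, the pair $(h,\rho_h)$ is admissible, and the Kullback--Leibler divergence between the two samples of size $M$ is at most $Cc_1^2$. For small $c_1$ their total variation distance is at most $1/2$. Under one of the two hypotheses, the error is then at least $c_3s/2$ with probability at least $1/4$.
\end{proof}

\begin{remark}
Theorems \ref{t:upper} and \ref{t:lower} show that the local minimax risk has order $1\wedge\sigma^{2d+4}/M$. Reaching a small error $\delta$ therefore takes $M\asymp\sigma^{2d+4}\delta^{-2}$ samples. Since Lemma \ref{l:match} applies in every direction, the same lower bound holds for each single feature of the signal with nonzero derivative at $f$.
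\end{remark}

\section{Conclusion}\label{s:con}

Under linear deformations of unknown distribution, a generic signal on $\R^d$ is determined by moments of order at most $d+2$, and at finite resolution no smaller order suffices. The distribution itself is identifiable, but it need not be estimated in order to recover the signal.

Several limits of these results should be noted. We do not compute $n_0(d)$, track how the constants grow with $n$, or give an efficient algorithm for \eqref{e:est}. Theorems \ref{t:complete}--\ref{t:upper} apply when the whole of each $y_j$ is observed, whereas Theorem \ref{t:lower} is proved only for finite-dimensional $\mathcal E$, with a constant depending on $\mathcal E$. The lower bound also perturbs the joint distribution on all of $G$. If that distribution is known to factor, or to lie in a subgroup, the exponent may be smaller.

\appendices

\section{Proof of Lemma \ref{l:march}}\label{a:march}

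Put $J=\lfloor\sqrt n\rfloor$ and $\mathcal H=\{b\in\C^{d+1}:\sum_i b_i=0\}$. For $k\in\{n-T,n\}$, let $\mathcal Y_k$ be the space of forms $R(b_1,\dots,b_{d+1})$ of degree $k$ that are divisible by $(b_1\cdots b_{d+1})^J$, and are symmetric if $k$ is even and alternating if $k$ is odd.

The elementary symmetric polynomials $e_2,\dots,e_{d+1}$ are algebraically independent on $\mathcal H$. Multiply their monomials by $(b_1\cdots b_{d+1})^J$, and also by the Vandermonde determinant if $k$ is odd. Counting the products of degree $k$ gives, for large $n$,
\begin{equation}\label{e:dim}
\dim\mathcal Y_k|_{\mathcal H}\ge\eta N_k,\qquad \eta=\eta(d)>0 .
\end{equation}
Parity causes no loss here. For $d=1$ the degree left for $e_2$ is even, and for $d\ge2$ both degrees $2$ and $3$ are available.

For $R\in\mathcal Y_k$ and even $j$ with $2\le j<J$, put
\[
P_{j,R}=\Delta_0^j\,R(\Delta_1,\dots,\Delta_{d+1}).
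\]
It has weight $k+j$ and level $k$. Its degree is at most $k$ in $x_0$, and at most $k+j-J<k$ in every other point. Therefore
\[
I_{P_{j,R}}(f)=\lambda_{j,R}(f)[f_k]+(\text{a polynomial in }f_{<k}),
\]
where the linear functional $\lambda_{j,R}(f)$ on $U_k$ depends only on $f_{\le k+j-J}$. We identify this functional with the form $u\mapsto\lambda_{j,R}(f)[u^k]$.

To compute it, set $x_0=su$ and take the coefficient of $s^k$. If $S=(x_1,\dots,x_{d+1})$ is affinely dependent, then $\Delta_0=0$ and the coefficient vanishes. Otherwise write $v_S=\Delta_0$, and let $b_S:\C^d\to\mathcal H$ be the isomorphism defined by $u=\sum_i b_S(u)_ix_i$. The barycentric coordinates of $x_0$ are $-\Delta_i/\Delta_0$, so the coefficient is $(-1)^kv_S^{j+k}R(b_S(u))$. It does not depend on the ordering of $S$. For a finite set $Z$ and $f=\sum_{z\in Z}\delta_z$ we obtain
\begin{equation}\label{e:atoms}
\lambda_{j,R}(f)=(-1)^k(d+1)!\sum_{S}v_S^{j+k}\,R\circ b_S ,
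\end{equation}
summed over the affinely independent $(d+1)$-subsets of $Z$.

Take $Z$ to be a single simplex and $R\in\mathcal Y_{n-T}$ nonzero on $\mathcal H$. Then \eqref{e:atoms} shows that $I_{P_{j+T,R}}\not\equiv0$ for every even $j$ with $0\le j<J-T$. This form has weight $n+j$ and level $n-T$, so one of its monomials is as required in (ii).

It remains to find one $f$ for which the $\lambda_{j,R}(f)$, with $R\in\mathcal Y_n$ and even $j$ in $[2,J-T)$, span all forms of degree $n$. We can then take the $P_r$ from this family, with $R$ in a rational basis of $\mathcal Y_n$.

Fix a simplex $S_0$ and put $Y=\{R\circ b_{S_0}:R\in\mathcal Y_n\}$. The unitary group acts irreducibly on forms of degree $n$. By Schur's lemma, the Haar average of the orthogonal projections $\Pi_{\gamma Y}$ is $(\dim Y/N_n)I$. For any subspace $E$ we have $\dim(E\cap\gamma Y)\le\operatorname{tr}(\Pi_E\Pi_{\gamma Y})$, so some unitary $\gamma$ satisfies $\dim(E\cap\gamma Y)\le\dim E\,\dim Y/N_n$. By \eqref{e:dim},
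\[
\operatorname{codim}(E+\gamma Y)\le(1-\eta)\operatorname{codim}E .
\]
Iterating, we find $O(\log n)$ simplices $S=\gamma S_0$ for which the forms $R\circ b_S$ span. Spanning is an open condition. So we may perturb the set $Z$ of all their vertices until the numbers $v_S^2$, over all $(d+1)$-subsets $S$ of $Z$, are distinct and nonzero.

The number $\kappa$ of these subsets is $O(\log^{d+1}n)$, so $2\kappa<J-T$ for large $n$. For fixed $R$, the equations \eqref{e:atoms} with $j=2,4,\dots,2\kappa$ form an invertible Vandermonde system. Hence every $R\circ b_S$ lies in the span of the $\lambda_{j,R}(f)$. \qed

\section{Proof of Lemma \ref{l:rigid}}\label{a:rigid}

We have $I_P(h)=c_mI_P(f)$ for every form $P$ of weight $m$, with $c_m\ne0$. Weight zero gives $h_0\ne0$. Rescale so that $f_0=h_0=1$. Nonzero homogeneous polynomials with rational coefficients still do not vanish at $f$, and the coordinates of $f$ at positive levels remain algebraically independent. Let $\F_n$ be the field generated over $\Q$ by the coordinates of $f_{\le n}$ and $h_{\le n}$.

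\medskip
\emph{Step 1: the high levels of $f$ and $h$ are linearly related.}
Fix an even $T\ge2$ and let $n$ be large. By Lemma \ref{l:march}(ii), $c_n$ and all $c_{\deg P_r}$ lie in $\F_{n-T}$. The matrix $\Lambda(f_{\le n-T})$ is invertible. Solving the equations $I_{P_r}(h)=c_{\deg P_r}I_{P_r}(f)$ for $f_n$ gives
\begin{equation}\label{e:lin}
f_n=B_nh_n+b_n,
\end{equation}
where the matrix $B_n$ has entries in $\F_{n-T}$ and the vector $b_n$ has entries in $\F_{n-1}$. In particular $\F_n=\F_{n-1}(h_n)$. The integers
\[
\operatorname{trdeg}_\Q\F_n-\sum_{k=1}^nN_k
\]
are therefore eventually nonincreasing. They are nonnegative because $\F_n$ contains the coordinates of $f_{\le n}$. So they are eventually constant. Thus there is $n_1$ such that, for $n>n_1$,
\begin{equation}\label{e:free}
\F_n=\F_{n-1}(h_n),\quad\text{and the coordinates of $h_n$ are algebraically independent over }\F_{n-1}.
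\end{equation}
Any polynomial equation for $h_n$ with coefficients in $\F_{n-1}$ consequently holds identically. In particular $B_n$ does not depend on $T$. So for each fixed $T$, this one matrix has entries in $\F_{n-T}$ once $n$ is large.

\medskip
\emph{Step 2: the maps $B_n$ respect multiplication.}
Let $n$ be large and even. For a symmetric form $Q(z_0,z_1,z_2)$ of degree $n$ with rational coefficients, and for even $t\ge2$, define
\begin{align*}
C_Q[f](\ell)&=\big\langle f^{\otimes3},\,Q\big(\ell\cdot(x_2-x_1),\ \ell\cdot(x_0-x_2),\ \ell\cdot(x_1-x_0)\big)\big\rangle\in U_n,\\
q_t[f](\ell)&=\big\langle f^{\otimes2},\,(\ell\cdot(x_1-x_0))^t\big\rangle\in U_t .
\end{align*}
Note that $q_t[f]-2f_t$ is a polynomial in $f_{<t}$.

Given $u_1,\dots,u_{d-1}$, define $\ell_u$ by $\ell_u\cdot x=\det(x,u_1,\dots,u_{d-1})$. Let $H$ be the $d$-linear form on $U_n$ with
\[
H(u_1^n,\dots,u_{d-1}^n,w)=w(\ell_u).
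\]
It exists because the right side has degree $n$ in each $u_i$. Every vector is some $\ell_u$ when $d\ge2$, and $\ell_u=1$ when $d=1$. So in all cases $H(\cdot,\dots,\cdot,w)=0$ implies $w=0$.

Choose a rational symmetric form $P$ with $P(z_0,z_1,z_2,0,\dots,0)=Q$. As $n$ is even, $P(\Delta)$ is symmetric in the points. Set $x_{i+2}=s_iu_i$ for $1\le i\le d-1$. Then $\Delta$ is affine in each $s_i$, and its coefficient of $s_1\cdots s_{d-1}$ is
\[
\big(\ell_u\cdot(x_2-x_1),\ \ell_u\cdot(x_0-x_2),\ \ell_u\cdot(x_1-x_0),\ 0,\dots,0\big).
\]
The coefficient of $(s_1\cdots s_{d-1})^n$ in $P(\Delta)$ is the value of $P$ at this vector. Hence the derivative of $I_P$ at $f$ in the directions $w_1,\dots,w_{d-1}\in U_n$ is
\[
\tfrac{(d+2)!}{6}\,H(w_1,\dots,w_{d-1},C_Q[f]).
\]
Substitute \eqref{e:lin} into $I_P(h)=c_nI_P(f)$ and differentiate $d-1$ times in $h_n$, as \eqref{e:free} permits. This gives
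\[
H(w_1,\dots,w_{d-1},C_Q[h])=c_nH(B_nw_1,\dots,B_nw_{d-1},C_Q[f]).
\]
For $Q=z_0^n+z_1^n+z_2^n$ we have $C_Q=3q_n$, and one more derivative gives
\[
H(w_1,\dots,w_d)=c_nH(B_nw_1,\dots,B_nw_d).
\]
So $B_n$ is invertible. Taking $w_d=C_Q[h]$ and comparing the two identities yields, for every $Q$,
\begin{equation}\label{e:cov}
C_Q[f]=B_n\,C_Q[h].
\end{equation}

Now fix an even $t\ge2$, put $k=n-t$, and take $Q=(z_0z_1z_2)^t\sum_iz_i^{n-3t}$. The integrand of $C_Q$ has degree $k$ in each point. Its leading part in $x_0$ is $2(\ell\cdot x_0)^k(\ell\cdot(x_2-x_1))^t$. Hence
\[
C_Q[f]=6f_k\,q_t[f]+(\text{a polynomial in }f_{<k}).
\]
By Step 1 with $T=t+2$, the matrix $B_n$ has entries in $\F_{k-1}$. So \eqref{e:cov} is an identity in $h_k$. Its linear part says that, for all large even $k$,
\begin{equation}\label{e:mult}
B_{k+t}\big(w\,q_t[h]\big)=(B_kw)\,q_t[f],\qquad w\in U_k .
\end{equation}

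\medskip
\emph{Step 3: the maps $B_n$ come from one change of variables.}
We show that there is $L\in GL_d(\K)$ such that, for all large even $k$,
\begin{equation}\label{e:L}
B_kw=\lambda_k\,w\circ L\quad\text{for some scalar }\lambda_k\ne0 .
\end{equation}
This is trivial for $d=1$, so let $d\ge2$. Fix an even $t_0>n_1$, and put $p_i=q_{it_0}[h]$ and $p_i'=q_{it_0}[f]$ for $1\le i\le2d$. By \eqref{e:free}, the coefficients of the $p_i$ are algebraically independent over $\Q$.

The functions $p_i/p_1^i$, $2\le i\le2d$, separate the points of $\{p_1\ne0\}\subset\mathbb P^{d-1}$. Indeed, pairs of distinct points vary in dimension $2d-2$, while failure to separate a given pair imposes a nontrivial linear condition on each of the $2d-1$ forms $p_2,\dots,p_{2d}$. So failure occurs only within a proper subvariety of coefficient space defined over $\Q$.

In characteristic zero an injective morphism is birational onto its image. Thus these functions generate the function field of $\mathbb P^{d-1}$. Giving $p_i$ the degree $it_0$, we can write
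\[
\ell_i/\ell_1=F_i(p)/F_1(p),\qquad 1\le i\le d,
\]
with weighted homogeneous polynomials $F_i$ of a common degree $t$. Put $r_i=F_i(p')$. Repeated use of \eqref{e:mult} gives $B_{k+t}(wF_i(p))=(B_kw)\,r_i$, so $r_i\ne0$. For $w\in U_{k-1}$, apply $B_{k+t}$ to $w\ell_iF_1(p)=w\ell_1F_i(p)$ to get
\[
B_k(w\ell_i)\,r_1=B_k(w\ell_1)\,r_i .
\]
It follows that
\[
B_kw=\frac{B_k(\ell_1^k)}{r_1^k}\,w(r_1,\dots,r_d),\qquad w\in U_k .
\]
Cancel the common factor of the $r_i$. Taking $w=\ell_i^k$ for each $i$ shows that $r_1^k$ divides $B_k(\ell_1^k)$, so the common degree of the $r_i$ is at most one. They are linearly independent because $B_k$ is injective. Hence they are independent linear forms, and \eqref{e:L} holds with $L=(r_1,\dots,r_d)$.

Equation \eqref{e:mult} now reads $\lambda_{k+t}\,q_t[h]\circ L=\lambda_k\,q_t[f]$. The case $t=2$ shows that $\lambda_{k+2}/\lambda_k$ is eventually constant. After rescaling $L$, the sequence $\lambda_k$ is eventually a constant $\lambda$. Then $q_t[h]\circ L=q_t[f]$ for every even $t$, and \eqref{e:cov} with $C_Q=3q_n$ gives $\lambda=1$.

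Replace each $h_k$ by $h_k\circ L$, which is the pushforward by $L^{\top}$. For one large even $k$, the $k$th powers of the entries of $L$ are entries of $B_k$, so $L$ is algebraic over $\F_k$. Adjoin its entries to all the fields $\F_n$. Then \eqref{e:free} persists for large $n$, and
\begin{equation}\label{e:norm}
q_t[h]=q_t[f]\ \text{ for all even }t,\qquad C_Q[h]=C_Q[f]\ \text{ for all $Q$ of large even degree}.
\end{equation}

\medskip
\emph{Step 4: the remaining levels agree.}
Define the cumulants $\kappa_k[f]\in U_k$ by
\[
\phi_f(\omega):=\sum_{k\ge0}\frac{f_k\,\omega^k}{k!}=\exp\sum_{k\ge1}\kappa_k[f]\,\omega^k .
\]
Since $\phi_f(\omega)\phi_f(-\omega)=1+\sum_t q_t[f]\,\omega^t/t!$, the even cumulants of $f$ and $h$ agree by \eqref{e:norm}. On the plane $\omega_0+\omega_1+\omega_2=0$ put $\pi_k=\sum_i\omega_i^k$. Then $\pi_1=0$, and $\pi_k\ne0$ for $k\ge2$. Set
\[
K=\sum_{k\text{ even}}\kappa_k[h]\,\pi_k,\qquad S_f=\sum_{k\text{ odd}}\kappa_k[f]\,\pi_k,\qquad S_h=\sum_{k\text{ odd}}\kappa_k[h]\,\pi_k .
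\]
These are formal power series over $\K(\ell)$.

The even part of $\prod_i\phi_f(\omega_i)$ is $e^K\cosh S_f$. Its term of even degree $n$ is $\langle f^{\otimes3},(\sum_i\omega_i\,\ell\cdot x_i)^n\rangle/n!$. The integrand depends only on differences of the points, so after symmetrization this term is a fixed linear combination of the $C_Q[f]$. By \eqref{e:norm},
\begin{equation}\label{e:cosh}
\cosh S_h-\cosh S_f=p\,e^{-K}
\end{equation}
for an even \emph{polynomial} $p$ in $\omega$. We claim that $p=0$.

Choose $k_1$ so large that $p$ has coefficients in $\F_{k_1}[\ell]$ and \eqref{e:free} holds above $k_1$. The coordinates of the $\kappa_k[h]$, $k>k_1$, are then independent generators of $\bigcup_n\F_n$ over $\F_{k_1}$. For even $k>k_1$, let $\partial$ be the partial derivative with respect to the coefficient of $\ell_1^k$ in $\kappa_k[h]$. Then $\partial S_h=\partial p=0$ and $\partial K=\ell_1^k\pi_k$. Applying $\partial$ to \eqref{e:cosh} gives
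\[
(\sinh S_f)\,\partial S_f=\ell_1^k\,\pi_k\,p\,e^{-K}.
\]
Suppose $p\ne0$, and let $p_{(e)}$ be its lowest homogeneous part, of even degree $e$. The series $\sinh S_f$ begins with the nonzero term $\kappa_3[f]\pi_3$, and each homogeneous term of $\partial S_f$ is a multiple of some $\pi_s$. Comparing lowest terms shows that $\pi_{k+e-3}/\pi_k$ is proportional to $p_{(e)}/\pi_3$, with a factor independent of $\omega$.

So for large even $k$, the real rational functions $\pi_{k+e-3}/\pi_k$ are all multiples of a single one. On the real open set where $|\omega_i|$ is strictly the largest of the three, they converge to $\omega_i^{e-3}$ as $k\to\infty$. Hence $\omega_0^{e-3}$ and $\omega_1^{e-3}$ are proportional. This is impossible because $e\ne3$.

Thus $p=0$ and $\cosh S_h=\cosh S_f$. Power series form an integral domain, so $S_h=\pm S_f$. Therefore $\kappa_k[h]=(\pm1)^k\kappa_k[f]$ for all $k\ge2$. A translation matches the first cumulants. So $h=g_*f$ for a map $gx=\pm x+t$. Undoing the change of variables and the initial rescaling proves the lemma. \qed

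\end{document}
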